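# Stability of Asymmetric Geometric Scattering Transforms: Sharp Constants and Infinite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perlmutter, Tong, Gao, Wolf and Hirn build graph scattering transforms from two wavelet families, one tight and one polynomial, and from diffusion matrices such as $K=D^{-\alpha}TD^{\alpha}$. Their stability bounds deteriorate with the spectral gap, the degrees and the depth. For the tight family they also deteriorate with the numbers of vertices and scales. We study the network with parameter $\alpha$ on unweighted $\ell^p$, where $1/p=1/2-\alpha$. For $|\alpha|<1/2$, both wavelet transforms are Lipschitz under relative changes of the edge weights, with a constant of the optimal order $(1-2|\alpha|)^{-1/2}$ that depends on nothing else. We also improve the bounds in the diffusion distance. Finally, we determine for which $\alpha\in[0,1/2]$ the network of infinite depth is stable uniformly over all graphs. For the tight wavelets, this holds exactly when $0<\alpha<1/2$. Thus the symmetric network is not uniformly stable, but an arbitrarily small positive $\alpha$ makes it so.

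## 1. Introduction

Mallat's scattering transform [14] alternates fixed wavelet filters with a modulus. It resembles a convolutional neural network, but is explicit enough for its stability to be proved. Several authors have carried the construction over to graphs [6, 7, 9, 20]. There, stability means that similar graphs produce similar features.

Perlmutter, Tong, Gao, Wolf and Hirn [16] placed the diffusion-based constructions in one framework, with diffusion matrix $K=M^{-1}TM$. Their experiments use $M=D^\alpha$ for $\alpha\in\{0,\pm\frac14,\pm\frac12\}$, and the values $\pm\frac14$ perform best on average. Their theory treats each $K$ on a weighted $L^2$ space where it is self-adjoint. The resulting bounds are best at $\alpha=0$ and concern one layer at a time.

In this paper we change the exponent of the space and leave it unweighted. This removes the dependence on the degrees, and it separates the networks into those that are uniformly stable at infinite depth and those that are not. The spectral theorem no longer gives operator norms when $\alpha\neq0$, so our main tools are convexity inequalities and martingales.

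### 1.1. Preliminaries

Let $G$ be a connected weighted graph on $n\ge2$ vertices, with adjacency matrix $A$, degree vector $d$ and $D=\operatorname{diag}(d)$. Put $\pi=d/\|d\|_1$ and $\nu(G)=\|d\|_1/d_{\min}$. For an unweighted graph, $\nu(G)\le n^2$. Let
$$Q=D^{-1}A,\qquad P=\tfrac12(I+Q),\qquad \Delta=I-P,\qquad T=D^{1/2}PD^{-1/2}.$$
Our $P$ is the transpose of the matrix so named in [16]. For $|\alpha|\le\frac12$, define
$$\frac1p=\frac12-\alpha,\qquad \frac1r=\frac12-|\alpha|,\qquad K=D^{-\alpha}TD^{\alpha}=D^{1/p}PD^{-1/p}.$$
Thus $r=\max\{p,p'\}$, where $p'$ is the conjugate exponent. For a family of vectors, set
$$\|(x_i)\|_{p,r}=\Big(\sum_i\|x_i\|_p^r\Big)^{1/r},$$
with a supremum if $r=\infty$. For $\alpha\ge0$ this is the $\ell^p$ norm of the whole array. For $\alpha=0$ it is the norm of [16].

Write $L^p=L^p(\pi)$. The map $f\mapsto\pi^{1/p}f$ is an isometry from $L^p$ onto $\ell^p$. It commutes with the modulus and conjugates $P$ to $K$. Statements about a single graph may therefore be proved for $P$ on $L^p$. Both $P$ and $Q$ are contractions on every $L^p$, and $P$ is self-adjoint on $L^2$ with spectrum in $[0,1]$.

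The letters $c,C$ denote positive absolute constants. Sums over $h$ run over $1,2,4,\dots$. The following facts are proved in Appendix A.

**Lemma 1.1.** Let $(B_i)$ be a family of matrices.

(a) Suppose that each $B_i$ has norm at most $C_1$ on $L^1$ and $L^\infty$, and that $\sum a_i\|B_if\|_{L^2}^2\le C_0^2\|f\|_{L^2}^2$ for some weights $a_i>0$ and all $f$. Then, for $1<p<\infty$,
$$\Big(\sum a_i\|B_if\|_{L^p}^r\Big)^{1/r}\le C_0^{2/r}C_1^{1-2/r}\|f\|_{L^p}.$$

(b) For a finite family, let $N(q)$ be the supremum of $(\sum\|B_if\|_{L^q}^q)^{1/q}$ over *nonnegative* $f$ with $\|f\|_{L^q}\le1$. Then $N(q)$ is a log-convex function of $1/q\in[0,1]$.

(c) Let $p_0$ lie between $2$ and $p$, and let $r_0=\max\{p_0,p_0'\}$. A bound for the family from $L^{p_0}$ to $\ell^{r_0}(L^{p_0})$ also holds from $L^p$ to $\ell^r(L^p)$, after multiplication by $\nu(G)^{1/r_0}$.

### 1.2. Previous work on the stability of graph scattering

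The closest work is [16]. Let $\delta=\|T-\widetilde T\|_2$, let $\gamma$ be the smaller of the two spectral gaps, and let $\kappa$ measure the difference between $M$ and $\widetilde M$. Write $\beta=1$ for the tight wavelets and $\beta=2$ for the polynomial ones. The estimate underlying the stability theorems in [16, Section 4] is
$$\|S^\ell x-\widetilde S^\ell x\|_M\le C_\gamma\Big((2^Jn)^{1-\beta/2}\sqrt\delta+\kappa+\kappa^2\Big)\sum_{k=0}^{\ell}R^{2k}\,\|x\|_M,\tag{1.1}$$
where $1\le R\le1+\kappa$. Passing to the unweighted norm costs a further factor $\max\{\|M\|,\|M^{-1}\|\}^2$.

That result extends the gap-dependent bound of Gama, Ribeiro and Bruna [6]. Chew et al. [4] developed the theory on measure spaces. Gama, Bruna and Ribeiro avoided the gap by considering relative perturbations. Their bounds either require the error matrix to be close to a multiple of the identity [7], or contain a factor of order $\sqrt n$ [8]. Koke and Kutyniok [12] treat general filters and measure perturbations in the Frobenius norm. Their bound is uniform in depth when the upper frame bound is at most $1/2$, which excludes both families considered here. All of these estimates measure signals in a Hilbert norm.

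Several of our techniques have established sources:

- Proving $L^p$ contractivity one edge at a time goes back at least to Liskevich and Perelmuter [13]. It is related to the $p$-ellipticity of Carbonaro and Dragičević [3].
- Telescoping a uniform convexity inequality is Pisier's method [17], which Hytönen and Naor [11] applied to semigroups.
- The use of reverse martingales is due to Rota and Stein [18, 19].
- The proof of Lemma 1.1(b) is Peetre's argument [15].
- Hermon and Peres [10] used small reweightings of tree-like graphs to alter mixing times. Our first lower bound works at the same scale, $1/\sqrt{\log n}$.

### 1.3. Organization, contributions, and summary of main results

- **Section 2:** Proposition 2.1 bounds the wavelet transforms on $\ell^p$. Theorem 2.2 shows that the wavelets strictly contract nonnegative signals. This includes the tight wavelets when $0<\alpha<\frac12$.
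- **Section 3:** Corollary 3.1 gives exponential decay with depth, at a rate independent of the graph.
- **Section 4:** Theorems 4.1, 4.2 and 4.3 give stability of the wavelets, of each layer, and of the whole network. Theorem 4.6 gives lower bounds.

Section 5 lists what remains open. The longer proofs are in the appendices.

#### 1.3.1. Contributions

In the norm and distance of (1.1), Corollary 4.5 removes the factor $2^Jn$ and the exponential growth in $\ell$. For $\beta=2$ it also replaces $\sqrt\delta$ by $\delta$.

For changes of the edge weights, Theorem 4.2 removes the spectral gap as well, for every $\alpha$. Its constant has the optimal order as $|\alpha|\to\frac12$. At $\alpha=\frac12$ it is optimal in both the size and the depth.

At infinite depth we obtain the following results, uniformly over all graphs and all $J$.

| | $\alpha=-\frac12$ | $-\frac14\le\alpha<0$ | $\alpha=0$ | $0<\alpha\le\frac14$ | $\frac14<\alpha<\frac12$ | $\alpha=\frac12$ |
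|---|---|---|---|---|---|---|
| tight | unstable | open | unstable | Hölder | Hölder | unstable |
| polynomial | unstable | Lipschitz | Lipschitz | Lipschitz | Hölder | unstable |

## 2. The Graph Wavelet Transforms on $\ell^p$

Fix $J\ge1$. Let $\psi_0(t)=1-t$, let $\psi_j(t)=t^{2^{j-1}}-t^{2^j}$ for $1\le j\le J$, and let $\psi_{J+1}(t)=t^{2^J}$. These polynomials sum to one. The two transforms of [16] are $\mathcal W^{(\beta)}=\{\Psi_j,\Phi\}_{0\le j\le J}$, where
$$\Psi_j=\psi_j(K)^{\beta/2},\qquad\Phi=\psi_{J+1}(K)^{\beta/2},\qquad\beta\in\{1,2\}.$$
In both cases $\Phi$ is an integer power of $K$.

On $[-1,1]$ we have $\sqrt{1-t}=\sum_{m\ge1}c_m(1-t^m)$, where $0<c_m\le Cm^{-3/2}$, $c_1=\frac12$ and $\sum c_m=1$. Hence, in terms of $P$, the tight wavelets are
$$\begin{gathered}\Psi_0=\sum_m c_m(I-P^m)=\frac1{\sqrt2}\sum_m c_m(I-Q^m),\qquad \Psi_1=\frac12\sum_m c_m(I-Q^{2m}),\\ \Psi_j=\sum_m c_m\big(P^{h}-P^{(2m+1)h}\big)\qquad(j\ge2,\ h=2^{j-2}).\end{gathered}\tag{2.1}$$

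**Proposition 2.1.** Let $\Gamma=\max\{1,2^{1-2\beta/r}\}$. Then $\|\mathcal W^{(\beta)}x\|_{p,r}\le\Gamma\|x\|_p$. In particular, $\mathcal W^{(2)}$ is nonexpansive for $|\alpha|\le\frac14$.

After the first layer, the network only filters nonnegative signals. For these there is a better bound.

**Theorem 2.2 (Contraction of Nonnegative Signals).** Suppose that
$$\beta=1\ \text{ and }\ 0<\alpha<\tfrac12,\qquad\text{or}\qquad\beta=2\ \text{ and }\ -\tfrac14\le\alpha<\tfrac12.\tag{2.2}$$
Then there is $N_\alpha\in[\frac12,1)$, depending only on $\alpha$, such that
$$\|(\Psi_jx)_{0\le j\le J}\|_{p,r}\le N_\alpha\|x\|_p\qquad\text{for all }x\ge0.$$
If $\beta=2$ and $|\alpha|\le\frac14$, we may take $N_\alpha=(319/320)^{1/4}$. If $\alpha=\frac12$, the inequality holds for both families with constant $1$.

Both results are proved in Appendix B.

## 3. The Geometric Scattering Transform on $\ell^p$

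### 3.1. Definitions

For a path $\mathbf j=(j_1,\dots,j_\ell)$ with entries in $\{0,\dots,J\}$, let
$$U[\mathbf j]x=\big|\Psi_{j_\ell}\cdots|\Psi_{j_1}x|\cdots\big|,\qquad S[\mathbf j]x=\Phi U[\mathbf j]x,\qquad\overline S[\mathbf j]x=\langle\mu,U[\mathbf j]x\rangle.$$
Here $\mu=\pi^{1/p'}$, the pairing is unweighted, and the empty path gives $U[\emptyset]x=x$. When $\|d\|_1=1$, the non-windowed coefficient $\overline S[\mathbf j]x$ is the one in [16] with weighting vector $\mathbf u_0$.

We write $U^\ell x$, $S^\ell x$ and $\overline S{}^\ell x$ for the families indexed by paths of length $\ell$. We write $Sx$ and $\overline Sx$ for the families indexed by all paths.

### 3.2. Decay with depth

The rate of energy decay in [16] is $1-1/\nu(G)$, which tends to one on large graphs. Applying Proposition 2.1 to the first layer and Theorem 2.2 to the others gives a uniform rate.

**Corollary 3.1 (Uniform Decay).** Under (2.2), $\|U^\ell x\|_{p,r}\le4N_\alpha^{\ell}\|x\|_p$ for all $\ell\ge0$. If $\alpha=\frac12$, then $\|U^\ell x\|_{\infty,\infty}\le2\|x\|_\infty$.

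## 4. Stability to Graph Perturbations

Let $G$ and $\widetilde G$ be connected weighted graphs on the same vertex set. A tilde marks objects built from $\widetilde G$. We use two distances:
$$\delta=\|K-\widetilde K\|_{\ell^p\to\ell^p},\qquad\rho=\inf\{s\ge0:\ e^{-s}A\le\widetilde A\le e^sA\text{ entrywise}\}.$$
The first is the diffusion distance when $\alpha=0$. The second is finite exactly when the edge sets agree, and it allows the degrees to change.

Let $\gamma$ be the smaller of the spectral gaps of $P$ and $\widetilde P$, and let $\nu=\max\{\nu(G),\nu(\widetilde G)\}$. Define
$$\Lambda=\sqrt{\min\{r,\ 2+\log\nu\}},\qquad\omega=\min\Big\{\Lambda\rho,\ \ \frac{\Lambda^2\delta}{\gamma}+(2-\beta)\sqrt\delta\Big\}.$$
In particular, $\omega\le\sqrt{2/(1-2|\alpha|)}\,\rho$ for $|\alpha|<\frac12$, whatever the graphs.

### 4.1. Stability of the Wavelet Transforms

**Theorem 4.1 (Wavelet Stability).** For $\beta\in\{1,2\}$, $|\alpha|\le\frac12$ and $J\ge1$,
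$$\|(\mathcal W^{(\beta)}-\widetilde{\mathcal W}^{(\beta)})x\|_{p,r}\le C\omega\|x\|_p .$$

The proof is in Appendices C–E. The bound does not depend on $J$, which confirms a numerical observation in [16].

### 4.2. Stability of the Geometric Scattering Transform

**Theorem 4.2 (Stability of Each Layer).** For $\beta\in\{1,2\}$, $|\alpha|\le\frac12$ and $\ell\ge0$,
$$\|S^\ell x-\widetilde S^\ell\widetilde x\|_{p,r}\le\Gamma^\ell\big(\|x-\widetilde x\|_p+C(\ell+1)\,\omega\,\|x\|_p\big).$$
If $\alpha=\frac12$, the factor $\ell+1$ may be omitted.

**Theorem 4.3 (Stability at Infinite Depth).**

(a) If $\beta=2$ and $|\alpha|\le\frac14$, then
$$\|Sx-\widetilde S\widetilde x\|_{p,r}\le\|x-\widetilde x\|_p+C\omega\|x\|_p .$$

(b) Under (2.2), there are $a>0$ and $C_\alpha<\infty$, depending only on $\alpha$, such that for $\|x\|_p,\|\widetilde x\|_p\le1$,
$$\|Sx-\widetilde S\widetilde x\|_{p,r}\le C_\alpha\big(\|x-\widetilde x\|_p+\omega\big)^{a}.$$

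*The proof of Theorems 4.2 and 4.3.* We compare the networks layer by layer, as in [6, 16]. Put
$$t_\ell=\|U^\ell x-\widetilde U^\ell\widetilde x\|_{p,r},\qquad s_\ell=\|S^\ell x-\widetilde S^\ell\widetilde x\|_{p,r},\qquad u_\ell=\|U^\ell x\|_{p,r}.$$
The modulus is nonexpansive, so Proposition 2.1 and Theorem 4.1 give
$$(t_{\ell+1}^r+s_\ell^r)^{1/r}\le\|\mathcal WU^\ell x-\widetilde{\mathcal W}\widetilde U^\ell\widetilde x\|_{p,r}\le\Gamma t_\ell+C\omega u_\ell.\tag{4.1}$$
Also $s_\ell\le t_\ell+C\omega u_\ell$, since $\widetilde\Phi$ is a contraction. By induction,
$$s_\ell\le\Gamma^\ell t_0+C\omega\sum_{k=0}^\ell\Gamma^{\ell-k}u_k.$$
Theorem 4.2 follows from $u_k\le\Gamma^k\|x\|_p$. For $\alpha=\frac12$, use $\Gamma=2$ and $u_k\le2\|x\|_\infty$ instead.

In case (a) we have $\Gamma=1$. Let $e_\ell=(t_\ell^r+\sum_{k<\ell}s_k^r)^{1/r}$. By (4.1) and Minkowski's inequality, $e_{\ell+1}\le e_\ell+C\omega u_\ell$. Corollary 3.1 gives $\sum u_\ell\le C\|x\|_p$, which proves (a).

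In case (b), let $\varepsilon=\|x-\widetilde x\|_p+\omega$. Theorem 4.2 and Corollary 3.1 give, for $0<a<1$,
$$s_\ell\le C\min\{4^\ell\varepsilon,N_\alpha^\ell\}\le C\varepsilon^a(4^aN_\alpha^{1-a})^\ell .$$
Choose $a$ so small that $4^aN_\alpha^{1-a}<1$, and sum over $\ell$. ∎

**Corollary 4.4 (The Non-windowed Transform).** Theorems 4.2 and 4.3 also hold for $\overline S$ in the $\ell^r$ norm. Their right-hand sides may then be minimized over all relabelings of $(G,x)$.

*Proof.* The limit of $K^k$ is $\Pi=\pi^{1/p}\mu^T$. Letting $J\to\infty$ in the low-pass component of Theorem 4.1 gives $\|\Pi-\widetilde\Pi\|\le C\omega$. For $y\ge0$ we have $\langle\mu,y\rangle=\|\Pi y\|_p$. Splitting a vector into its positive and negative parts then gives $\|\mu-\widetilde\mu\|_{p'}\le C\omega$.

Since $\mu^TK=\mu^T$, we have $\overline S[\mathbf j]x=\langle\mu,S[\mathbf j]x\rangle$. Also $\|\widetilde\mu\|_{p'}=1$. So the two non-windowed coefficients of a path differ by at most
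$$\|S[\mathbf j]x-\widetilde S[\mathbf j]\widetilde x\|_p+C\omega\|S[\mathbf j]x\|_p.$$
Take the $\ell^r$ norm, and bound the last term by Proposition 2.1 or Corollary 3.1. In Theorem 4.3(b) we may assume $\omega\le1$, because both transforms are bounded. Finally, $\overline Sx$ is unchanged by relabeling. ∎

The next corollary may be compared directly with (1.1).

**Corollary 4.5 (Weighted $L^2$ Norms).** Let $M,\widetilde M$ be positive diagonal matrices, and build the networks from $M^{-1}TM$ and $\widetilde M^{-1}\widetilde T\widetilde M$. Let $\|x\|_M=\|Mx\|_2$, $\kappa=\max_\pm\|I-(\widetilde MM^{-1})^{\pm1}\|_2$ and $\delta=\|T-\widetilde T\|_2$. Then
$$\|S^\ell x-\widetilde S^\ell x\|_M\le\Big(C(\ell+1)\min\Big\{\rho,\ \frac\delta\gamma+(2-\beta)\sqrt\delta\Big\}+2\kappa+\kappa^2\Big)\|x\|_M .$$

*Proof.* Let $S_0$ denote the network with $\alpha=0$, and put $y=Mx$ and $X=\widetilde MM^{-1}$. Positive diagonal matrices commute with the modulus, so the left-hand side equals $\|S_0^\ell y-X^{-1}\widetilde S_0^\ell Xy\|_{2,2}$. This is at most $\|S_0^\ell y-\widetilde S_0^\ell Xy\|_{2,2}+\kappa\|Xy\|_2$. Apply Theorem 4.2. ∎

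We take $M$ diagonal because otherwise the modulus can increase $\|\cdot\|_M$. The bound in terms of $\delta$ uses only $0\preceq T,\widetilde T\preceq I$ and the gap below the eigenvalue $1$. It therefore also covers the general spectral functions $g$ of [16].

### 4.3. Lower bounds

**Theorem 4.6 (Optimality).**

(a) Fix $\beta$ and $\ell\ge1$. There is $t>0$ such that, for all large $J$, the following exist: an unweighted $4$-regular graph $G$ with $\log n\asymp2^J$, and a reweighting $\widetilde G$ with the same degrees and $\rho\asymp t/\sqrt{\log n}$. For every $\alpha$ with $r\ge\log n$, some $x\ne0$ satisfies
$$\|S^\ell x-\widetilde S^\ell x\|_{p,r}\ge c\,2^\ell\sqrt{\log n}\;\rho\,\|x\|_p .$$

(b) Let $\beta=1$ and $\alpha=0$. For every $\varepsilon>0$ there are $J$, graphs with $\rho\le\varepsilon$, and a unit vector $x$ such that $\|Sx-\widetilde Sx\|_{2,2}\ge\sqrt2-\varepsilon$.

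The proof is in Appendix F. Taking $r\asymp\log n$ and $r=\infty$ in (a) shows that neither term in $\Lambda$ can be replaced by one of smaller order. At $\alpha=\frac12$, the lower bound matches Theorem 4.2 up to an absolute constant.

Call a network *uniformly stable* if $\|Sx-\widetilde Sx\|_{p,r}\to0$ as $\rho\to0$, uniformly over all graphs, all $J$ and all $\|x\|_p\le1$. Theorems 4.3 and 4.6 give the table in Section 1.3.1, and in particular the following.

**Corollary 4.7 (Classification).** Let $0\le\alpha\le\frac12$. The tight network is uniformly stable if and only if $0<\alpha<\frac12$. The polynomial network is uniformly stable if and only if $\alpha<\frac12$.

## 5. Future Work

We have not decided uniform stability for the tight wavelets with $-\frac12<\alpha<0$, or for the polynomial wavelets with $-\frac12<\alpha<-\frac14$. Our exponent in Theorem 4.3(b) is small, and we do not know whether it can be taken to be one. It would also be useful to extend the gap-free bounds to learned spectral functions $g$.

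## Appendix A. The Proof of Lemma 1.1

Part (a) is the Riesz–Thorin theorem for mixed norms [1]. We interpolate between $L^2\to\ell^2(a;L^2)$, with parameter $2/r$, and either $L^\infty\to\ell^\infty(L^\infty)$ or $L^1\to\ell^\infty(L^1)$.

Part (c) follows from $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^{r_0}}$, from $|1/p-1/p_0|\le1/r_0$, and from
$$\|f\|_{L^{q}}\le\|f\|_{L^{q_1}}\le\nu(G)^{1/q-1/q_1}\|f\|_{L^{q}}\qquad(q\le q_1).$$

For (b), let $q=(1-\vartheta)q_0+\vartheta q_1$, where $q_0<q_1<\infty$ and $0<\vartheta<1$. Put
$$L(t,y)=\min_{y_0+y_1=y}\big(|y_0|^{q_0}+t|y_1|^{q_1}\big).$$
Then $L(t,y)=|y|^{q_0}L(t|y|^{q_1-q_0},1)$ and $0<L(t,1)\le\min\{1,t\}$. So $\int_0^\infty t^{-\vartheta-1}L(t,y)\,dt$ is a fixed positive multiple of $|y|^q$.

When $y\ge0$, the minimizers $y_0,y_1$ are nonnegative. Let $N_k\ge N(q_k)$ be positive numbers. Splitting $f\ge0$ optimally at each vertex gives
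$$\sum_{i,v}\pi(v)L\big(t,B_if(v)\big)\le N_0^{q_0}\sum_v\pi(v)L\big(tN_1^{q_1}N_0^{-q_0},f(v)\big).$$
Integrating against $t^{-\vartheta-1}dt$ yields $N(q)^q\le N_0^{(1-\vartheta)q_0}N_1^{\vartheta q_1}$, which is the claimed log-convexity. The case $q_1=\infty$ follows by continuity, since the spaces are finite-dimensional. ∎

## Appendix B. The Proofs of Proposition 2.1 and Theorem 2.2

We work with $P$ on $L^p$. By (2.1), each wavelet of either family is a difference of two stochastic matrices that preserve $\pi$. It therefore has norm at most $2$ on $L^1$ and $L^\infty$. Moreover, $\|\Psi_jf\|_\infty\le\|f\|_\infty$ for $f\ge0$. This proves the claims for $r=\infty$. With Lemma 1.1(a), it also proves Proposition 2.1 for $\beta=1$.

Below, $N(p)$ is the quantity in Lemma 1.1(b) for the family $(\Psi_j)_{0\le j\le J}$. We have just seen that $N(\infty)\le1$.

**The polynomial wavelets.** The matrices $\Psi_0=\frac12(I-Q)$, $\Phi$ and $\frac12\Psi_j$ are contractions on $L^1$ and $L^\infty$. Since $\psi_j\le\frac14$ for $1\le j\le J$,
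$$\psi_0^2+4\sum_{j=1}^J\psi_j^2+\psi_{J+1}^2\le\sum_{j=0}^{J+1}\psi_j=1.$$
Apply Lemma 1.1(a), with weight $16$ on each $\frac12\Psi_j$ for $j\ge1$. This gives
$$\|\Psi_0f\|^r+2^{4-r}\sum_{j=1}^J\|\Psi_jf\|^r+\|\Phi f\|^r\le\|f\|^r,$$
which completes the proof of Proposition 2.1.

Next let $\phi(s)=\frac{29}{20}s-\frac12s^2$. For $0\le s\le1$,
$$\phi(s)-\phi(s^2)-4(s-s^2)^2=(s-s^2)\big(\tfrac72s^2-\tfrac92s+\tfrac{29}{20}\big)\ge0,$$
because the quadratic has negative discriminant. Telescoping gives $4\sum_{j=1}^J\psi_j(t)^2\le\phi(t)$. Hence
$$\psi_0(t)^2+4\sum_{j=1}^J\psi_j(t)^2+\tfrac1{20}t^2\le1-\tfrac{11}{20}t(1-t)\le1.$$
Repeat the interpolation, replacing $\Phi$ by $P$ with weight $\frac1{20}$. If $f\ge0$, then $Pf\ge f/2$. For $r\le4$ we obtain
$$\sum_{j=0}^J\|\Psi_jf\|^r\le\|f\|^r-\tfrac1{20}\|Pf\|^r\le\tfrac{319}{320}\|f\|^r.$$
For $4<p<\infty$, Lemma 1.1(b) gives $N(p)\le N(4)^{4/p}\le(319/320)^{1/p}$.

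**The tight wavelets.** Here $N(2)\le1$ and $N(\infty)\le1$. By Lemma 1.1(b), it suffices to find one exponent $p\in(2,\infty)$ at which $N(p)$ is bounded by an absolute constant below one.

For $j\ge2$ and $h=2^{j-2}$, write $\Psi_j=\frac12\Theta_h+\frac12\Theta_h'$, where
$$\Theta_h=P^h-P^{3h},\qquad\Theta_h'=\sum_{m\ge2}2c_m\big(P^h-P^{(2m+1)h}\big).$$
Both are differences of stochastic matrices. At an eigenvalue $t$ of $P$, and with $s=t^{2h}$, their squares equal
$$(s-s^2)(1-s)\qquad\text{and}\qquad(s-s^2)\big(2-\sqrt{1-s}\big)^2.$$
We bound the sums of these expressions over $h$. They vanish if $t\in\{0,1\}$.

Otherwise, let $s$ range over the two-sided sequence $t^{2^i}$, $i\in\mathbb Z$. The weights $s-s^2$ sum to one, and we denote the corresponding average by $\mathbb E$. For a continuous increasing function $\chi$, telescoping gives
$$\mathbb E\,\frac{\chi(s)-\chi(s^2)}{s-s^2}=\chi(1)-\chi(0).$$
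The choices $\chi=s^2$, $\chi=s^3$ and $\chi=-(1-s)^{3/2}$ yield
$$\mathbb E(s+s^2)=\mathbb E(s^2+s^3+s^4)=\mathbb E\Big[\sqrt{1-s}\,\frac{(1+s)^{3/2}-1}{s}\Big]=1.$$

The maximum of $3s-s^2-s^3$ on $[0,1]$ is attained at $(\sqrt{10}-1)/3$ and is less than $\frac43$. Therefore
$$s\ge\tfrac34(s+s^2)-\tfrac3{16}(s^2+s^3+s^4),$$
and $\mathbb Es\ge\frac9{16}$. By convexity, $((1+s)^{3/2}-1)/s\le2\sqrt2-1<\frac{64}{35}$, so $\mathbb E\sqrt{1-s}\ge\frac{35}{64}$. The two sums are thus bounded by
$$\mathbb E(1-s)\le\tfrac7{16}\qquad\text{and}\qquad\mathbb E\big(2-\sqrt{1-s}\big)^2\le4-\tfrac{35}{16}+\tfrac7{16}=\tfrac94 .$$

Apply Lemma 1.1(b), between $2$ and $\infty$, separately to $\Psi_0$, $\Psi_1$, $(\Theta_h)$ and $(\Theta'_h)$. By (2.1), their constants at $\infty$ are at most $2^{-1/2}$, $\frac12$, $1$ and $1$. Minkowski's inequality now gives
$$N(p)^p\le2^{-(p-2)/2}+2^{-(p-2)}+\Big(\tfrac12\big(\tfrac7{16}\big)^{1/p}+\tfrac12\big(\tfrac94\big)^{1/p}\Big)^p .$$
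As $p\to\infty$, the right-hand side tends to $(\frac7{16}\cdot\frac94)^{1/2}=\sqrt{63/64}<1$. Any sufficiently large $p$ therefore works. ∎

## Appendix C. The Proof of Theorem 4.1

For a sequence of matrices $(E_k)_{k\ge1}$, let $[E_k]$ be the least constant $b$ such that
$$\|E_kx\|_p\le b\|x\|_p\qquad\text{and}\qquad\big\|\big((E_h-E_{mh})x\big)_h\big\|_{p,r}\le b\log(2m)\|x\|_p$$
for all $x$, all $k$ and all integers $m\ge2$. This is a norm on sequences. We use the same notation on $L^p$.

If $m\le2^i$ and $0\le t\le1$, then $\sum_h(t^h-t^{mh})^2\le\sum_h(t^h-t^{2^ih})\le i$. So Lemma 1.1(a) gives
$$[P^k]\le C,\tag{C.1}$$
and this is immediate when $r=\infty$.

Let $\theta(u,v)$ be a symmetric real function with $|\theta|\le1$. Let $\eta$ be a real function on the vertices with $|\eta|\le1$, acting by multiplication. Define
$$Bf(u)=\frac12\sum_vQ(u,v)\theta(u,v)\big(f(v)-f(u)\big),$$
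$$Y_k=\sum_{a+b=k-1}P^aBP^b,\qquad Z_k=\sum_{a+b=k-1}P^a\eta\Delta P^b .$$
The matrices $Y_k$ will account for the change in the edge weights, and the $Z_k$ for the change in the degrees.

The following two lemmas are proved in Appendices D and E. In both, $1<p<\infty$ and norms are taken in $L^p$. The graph may have loops and may be disconnected, provided that its degrees are positive.

**Lemma C.1.** We have $[Y_k]\le C\sqrt r$ and $\|k\Delta P^{k-1}\|\le\sqrt r$.

**Lemma C.2.** We have $[Z_k]\le C\sqrt r$.

*The proof of Theorem 4.1.* Let $E_k=K^k-\widetilde K^k$.

**Step 1: $[E_k]\le C\Lambda\rho$.** By (C.1), we may assume that $\rho\le1$. Join $A$ to $\widetilde A$ by the weights $A_s(u,v)=A(u,v)e^{s\theta(u,v)}$, where $0\le s\le\rho$ and $|\theta|\le1$. The function $\eta=\partial_s\log d_s$ satisfies $|\eta|\le1$.

Differentiation gives $\partial_sP_s=B+\eta\Delta$, where the matrices on the right are built from $A_s$. Hence
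$$\partial_sK_s^k=D_s^{1/p}\Big(Y_k+Z_k+\frac1p\big(\eta P_s^k-P_s^k\eta\big)\Big)D_s^{-1/p}.$$
Put $r_0=2+\log\nu$. If $r\le r_0$, the lemmas and (C.1) bound the norm $[\,\cdot\,]$ of the middle factor by $C\sqrt r$. If $r>r_0$, apply them at the exponent $p_0$ corresponding to $r_0$, and use Lemma 1.1(c). This costs a factor $(e^2\nu)^{1/r_0}=e$. In both cases $[\partial_sK_s^k]\le C\Lambda$, and we integrate in $s$. This step does not use connectivity.

**Step 2: $[E_k]\le C\tau\delta$, where $\tau=\Lambda^2/\gamma$.** Let $\Pi=\lim K^k$ and $O_k=K^k-\Pi$ for $k\ge0$. The matrix corresponding to $O_k$ for $P$ has norm at most $e^{-\gamma k}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. Lemma 1.1(a) and (c) give $\|O_k\|\le6e^{-k/\tau}$ on $\ell^p$. The same holds for $\widetilde O_k$.

Let $X=K-\widetilde K$. Then $E_k=\sum_{a+b=k-1}K^aX\widetilde K^b$ and $\Pi X\widetilde\Pi=0$. It follows that
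$$E_k=\sum_{b<k}\Pi X\widetilde O_b+\sum_{a<k}O_aX\widetilde\Pi+\sum_{a+b=k-1}O_aX\widetilde O_b .$$
Consequently,
$$\|E_k\|\le C\delta\min\{k,\tau\},\qquad\|E_h-E_{mh}\|\le C\delta\tau e^{-h/(2\tau)}.$$
Use the first bound for $h\le\tau$ and the second for $h>\tau$. This gives $\sum_h\|E_h-E_{mh}\|\le C\delta\tau\log(2m)$, as required.

**Step 3: the wavelets.** For $\beta=2$, the theorem follows directly from Steps 1 and 2. For $\beta=1$, use (2.1) and $\sum c_m\log(4m+2)<\infty$. All the filters other than $\Psi_1$ then contribute at most $C[E_k]$ in total.

It remains to bound $\Psi_1-\widetilde\Psi_1$ in both distances. The matrices $2K-I$ and $2\widetilde K-I$ are contractions at distance $2\delta$, so (2.1) gives
$$\|\Psi_1-\widetilde\Psi_1\|\le\sum_mc_m\min\{1,2m\delta\}\le C\sqrt\delta .$$

Now consider the graph with adjacency matrix $AD^{-1}A$. It has the same degrees as $G$, and its lazy walk is $P'=\frac12(I+Q^2)$. The two graphs obtained in this way from $G$ and $\widetilde G$ are at reweighting distance at most $3\rho$. Moreover,
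$$(P-P^2)^{1/2}=2^{-1/2}(I-P')^{1/2}=2^{-1/2}\sum_mc_m(I-P'^m).$$
Step 1, applied to these two graphs, gives $\|\Psi_1-\widetilde\Psi_1\|\le C\Lambda\rho$. ∎

## Appendix D. The Proof of Lemma C.1

**A two-point inequality.** For $y,e\in\mathbb R^2$, let
$$\mathcal N(y,e)=\Big(\frac{|y+e|^p+|y-e|^p}2\Big)^{2/p}.$$
We claim that
$$\mathcal N(y,e)\ \text{ lies between }\ |y|^2+|e|^2\ \text{ and }\ |y|^2+(p-1)|e|^2.\tag{D.1}$$
For real numbers, this is monotonicity of power means together with Bonami's two-point inequality [2].

For vectors, apply the real case to $y_0=\frac12(|y+e|+|y-e|)$ and $e_0=\frac12(|y+e|-|y-e|)$. These satisfy $\mathcal N(y_0,e_0)=\mathcal N(y,e)$, $y_0^2+e_0^2=|y|^2+|e|^2$ and $|e_0|\le|e|$, which proves (D.1).

Whether $p\ge2$ or $p\le2$, it follows that
$$\mathcal N(y,e')\le\mathcal N(y,e)\qquad\text{whenever }|e'|\le|e|/\sqrt{r-1}.\tag{D.2}$$

**A contraction.** On the space of $\mathbb R^2$-valued $L^p$ functions $w=(f,g)$, define
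$$\mathcal T_\lambda(f,g)=(Pf,\ Pg+\lambda Bf),\qquad\text{so that}\qquad\mathcal T_\lambda^k(f,g)=(P^kf,\ P^kg+\lambda Y_kf).$$
Let $|\lambda|\le(r-1)^{-1/2}$, and put
$$y_{uv}=\frac{w(u)+w(v)}2,\quad e_{uv}=\frac{w(v)-w(u)}2,\quad e'_{uv}=\Big(0,\ \lambda\theta(u,v)\frac{f(v)-f(u)}2\Big).$$
Then $\mathcal T_\lambda w(u)=\sum_vQ(u,v)(y_{uv}+e'_{uv})$. The quantities $\pi(u)Q(u,v)$ and $y_{uv}$ are symmetric in $u,v$, while $e'_{uv}$ is antisymmetric. Jensen's inequality and (D.2) give
$$\|\mathcal T_\lambda w\|^p\le\sum_{u,v}\pi(u)Q(u,v)\,\mathcal N(y_{uv},e'_{uv})^{p/2}\le\sum_{u,v}\pi(u)Q(u,v)\,\mathcal N(y_{uv},e_{uv})^{p/2}=\|w\|^p.$$
Thus $\mathcal T_\lambda$ is a contraction, and $\|Y_k\|\le\sqrt{r-1}$. For $\theta\equiv1$ we have $Y_k=-k\Delta P^{k-1}$, which proves the second claim of the lemma.

**Summing over scales.** Identify $\mathbb R^2$ with $\mathbb C$. Clarkson's inequalities [5], followed by monotonicity of power means when $p<2$, give
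$$\Big\|\frac{F+F'}2\Big\|^r+\Big\|\frac{F-F'}2\Big\|^r\le\frac{\|F\|^r+\|F'\|^r}2\tag{D.3}$$
in every complex $L^p$ space. We first deduce that
$$\Big\|\frac{w-P^kw}2\Big\|^r\le\frac{\|w\|^r-\|P^kw\|^r}2.\tag{D.4}$$

There are random vertices $X,X'$ with joint law $\pi(u)P^k(u,v)$ that are independent and identically distributed given a third variable $\Xi$. If $k=2m$, draw a vertex $\Xi$ from $\pi$ and run two independent walks of $m$ steps from it. If $k=2m+1$, draw an edge $\Xi$ from $\pi(u)Q(u,v)$, and start each walk at an independent uniform endpoint.

Let $F=w(X)$ and $F'=\mathbb E[F\mid\Xi]$. Conditioning on $\Xi$ shows that $\|F'\|\le\|\frac12(F+F')\|$. So (D.3) gives
$$\|\tfrac12(F-F')\|^r\le\tfrac12(\|F\|^r-\|F'\|^r).$$
Since $\mathbb E[F'\mid X]=P^kw(X)$, we have $\|P^kw\|\le\|F'\|$ and $\|w-P^kw\|\le\|F-F'\|$. This proves (D.4).

Now take $\lambda=\frac12(r-1)^{-1/2}$. The vector $\mathcal T_\lambda^kw$ is the midpoint of $P^kw$ and $\mathcal T_{2\lambda}^kw$, and $\mathcal T_{2\lambda}$ is a contraction. By (D.3) and (D.4),
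$$\|\mathcal T_\lambda^kw\|^r+\|\mathcal T_\lambda^kw-P^kw\|^r\le\frac{\|P^kw\|^r+\|w\|^r}2\le\|w\|^r-\Big\|\frac{w-P^kw}2\Big\|^r .$$
The triangle inequality then gives
$$\|w-\mathcal T_\lambda^kw\|^r\le3^r\big(\|w\|^r-\|\mathcal T_\lambda^kw\|^r\big).$$
Given $k_1<k_2<\cdots$, apply this with $w=\mathcal T_\lambda^{k_i}(f,0)$ and $k=k_{i+1}-k_i$. The right-hand sides telescope, so
$$\Big(\sum_i\|(Y_{k_{i+1}}-Y_{k_i})f\|^r\Big)^{1/r}\le6\sqrt{r-1}\,\|f\|.$$
The intervals $[h,mh]$ split into at most $C\log(2m)$ families of pairwise disjoint intervals. Applying the last inequality to each family proves $[Y_k]\le C\sqrt r$. ∎

## Appendix E. The Proof of Lemma C.2

Let $R_h=(I-P^h)^{1/2}$, which has norm at most $2$ on every $L^p$. Let $V_h=P^h\eta P^h$. Fix $f$ and put
$$\sigma_h=\|R_hV_hf\|+\|R_hP^hf\|+\frac1{2h}\sum_{b=0}^{2h-1}\|(P^b-P^h)f\|.$$

**Step 1: $(\sum_h\sigma_h^r)^{1/r}\le C\|f\|$.** We apply Lemma 1.1(a) to each of the three terms. For the last one, we first use Jensen's inequality and then take the weights $1/(2h)$. Only the $L^2$ estimates need proof.

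For the last two terms, they follow from the spectral theorem. Indeed, $\sum_h(1-t^h)t^{2h}\le\sum_h(t^h-t^{2h})\le1$. Also, for $0\le t<1$,
$$\frac1{2h}\sum_{b<2h}(t^b-t^h)^2\le\min\Big\{h^2(1-t)^2,\ \frac1{h(1-t)}\Big\},$$
and the right-hand side has a bounded sum over dyadic $h$.

For the first term, let $(X_k)_{k\ge0}$ be the stationary chain with transition matrix $P$. By reversibility,
$$F_k=P^kf(X_k)\qquad\text{and}\qquad H_k=P^k\eta(X_k)$$
are the conditional expectations of $f(X_0)$ and $\eta(X_0)$ given $(X_i)_{i\ge k}$. They are therefore reverse martingales, and $|H_k|\le1$.

Put $u=P^hf$ and $g=V_hf$. Since $0\preceq P\preceq I$,
$$\|R_hg\|_{L^2}^2\le\|g\|_{L^2}^2-\|P^hg\|_{L^2}^2=\mathbb E\operatorname{Var}\big(g(X_h)\mid X_{2h}\big)\le\mathbb E\big(g(X_h)-H_{2h}F_{2h}\big)^2 .$$
The last difference equals
$$\mathbb E\big[\eta(X_0)(u(X_0)-u(X_h))\,\big|\,X_h\big]+H_h(F_h-F_{2h})+(H_h-H_{2h})F_{2h}.\tag{E.1}$$
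We have
$$\mathbb E(u(X_0)-u(X_h))^2=2\langle(I-P^h)u,u\rangle_{L^2}\le2\,\mathbb E(F_h-F_{2h})^2.$$
Martingale increments are orthogonal. Hence the second moments of the first two terms of (E.1) sum over $h$ to at most $3\|f\|_{L^2}^2$.

For the third term of (E.1) we use the usual martingale Carleson argument. Let $F_h^*=\sup_{k\ge h}|F_k|$. Then
$$\mathbb E(H_h-H_{2h})^2F_{2h}^2\le\mathbb E(H_h^2-H_{2h}^2)(F_{2h}^*)^2\le\mathbb E(H_hF_h^*)^2-\mathbb E(H_{2h}F_{2h}^*)^2 .$$
The sum over $h$ is at most $\mathbb E(F_1^*)^2\le4\|f\|_{L^2}^2$, by Doob's inequality. This completes Step 1.

**Step 2: a smoothing estimate.** Write $(1-t)^{-1/2}=\sum_{m\ge0}a_mt^m$, where $0<a_m\le(m+1)^{-1/2}$. Checking on each eigenvalue, we find
$$\Delta P^h=\sum_{m\ge0}a_m\,\Delta P^{(m+1)h}R_h.$$
By Lemma C.1, $\|\Delta P^{(m+1)h}\|\le\sqrt r/((m+1)h)$. Hence, for every $g$,
$$\|\Delta P^ag\|\le\frac{C\sqrt r}{h}\|R_hP^hg\|\qquad\text{whenever }a\ge2h.\tag{E.2}$$

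**Step 3: summation by parts.** Let $4h\le k<8h$. Sum the identity
$$P^{k-b}\eta P^b-P^{k-1-b}\eta P^{b+1}=P^{k-1-b}(\eta\Delta-\Delta\eta)P^b$$
over $0\le b<2h$. After rearranging, we obtain
$$Z_k-P^k\eta+V_{2h}=\sum_{a=2h}^{k-2h-1}\Delta P^a\eta P^{2h}+\sum_{b=0}^{2h-1}\Delta P^{k-1-b}\eta P^b+\sum_{b=2h}^{k-1}P^{k-1-b}\eta\Delta P^b .$$
There are $O(h)$ terms, and (E.2) applies to each. Moreover,
$$\|R_hP^h\eta P^bf\|\le\|R_hV_hf\|+2\|(P^b-P^h)f\|,\qquad\|(P^{2h}-P^h)f\|\le2\|R_hP^hf\|.$$
It follows that
$$\|(Z_k-P^k\eta+V_{2h})f\|\le C\sqrt r\,\sigma_h.\tag{E.3}$$
In particular $\|Z_k\|\le C\sqrt r$, the cases $k<4$ being trivial.

Finally, $V_h-V_{2h}=R_h^2V_h+P^{2h}\eta R_h^2P^h$, so $\|(V_h-V_{2h})f\|\le2\sigma_h$. Let $h\ge4$ and $2^i\le m<2^{i+1}$. Applying (E.3) at $k=h$ and at $k=mh$ gives
$$\|(Z_h-Z_{mh})f\|\le\|(P^h-P^{mh})\eta f\|+C\sqrt r\sum_{l=0}^i\sigma_{2^lh/4}.$$
Take the $\ell^r$ norm in $h$, and use (C.1) and Step 1. The terms $h=1,2$ are covered by the bound on $\|Z_k\|$. ∎

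## Appendix F. The Proof of Theorem 4.6

*The proof of (a).* For $j\ge2$, both families have the form
$$\Psi_j=\sum_{m\ge1}w_mP^{mh_j},\qquad h_j=2^{j+\beta-3},\qquad w_1=1,\qquad\sum_m|w_m|=2.$$
The first nonzero coefficient after $w_1$ has index $m_*=4-\beta$, and $w_{m_*}\le-\frac12$. Put $h=h_J$, so that $\Phi=P^{2h}$. All limits below are taken as $J\to\infty$.

**The graphs.** Take the ball of radius $h$ in the $3$-regular tree, and join its leaves in a cycle. Form two copies of this cubic graph, with all edge weights equal to $a$. Join corresponding vertices by edges of weight $4-3a$. Every degree is $4$, so $K=P$ for all $\alpha$. Also $\log n\asymp h$.

Let $\varsigma^2=23/64$ and $a=1+8\varsigma t/\sqrt h$. The graph $G$ has $t=0$. The graph $\widetilde G$ has a small fixed $t>0$, chosen below. Thus $\rho\asymp t/\sqrt h$.

The *level* of a vertex is its depth in its tree. The level $\xi_k$ of the lazy walk is a birth and death chain on $\{0,\dots,h\}$. Away from the ends, it rises with probability $a/4$ and falls with probability $a/8$. Suppose that $\xi_0/h\to y$ and $k/h\to m$. The law of large numbers gives $\xi_k/h\to\min\{1,y+m/8\}$ in probability. If $y+m/8<1$, the central limit theorem gives
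$$\frac{\xi_k-\xi_0-k/8}{\varsigma\sqrt h}\ \Longrightarrow\ \mathrm N(mt,m),\tag{F.1}$$
with limit zero when $m=0$. The ends do not affect (F.1): the expected number of visits to level $0$ is bounded, and level $h$ is reached with probability tending to zero.

**The path.** Choose $\mathbf j$ with $j_1=J$ so that the times $k_i=h_{j_i}$ satisfy $h=k_1\gg k_2\gg\dots\gg k_\ell\gg\sqrt h$. For $\mathbf m=(m_1,\dots,m_\ell)$, put
$$\tau(\mathbf m)=2h+\sum_im_ik_i,\qquad z_{\mathbf m}(v)=\frac{\operatorname{level}(v)-\tau(\mathbf m)/8}{\varsigma\sqrt h}.$$
Choose $R\to\infty$ with $R\sqrt h\ll k_\ell$, and call $\{|z_{\mathbf m}|\le R\}$ the *window* of $\mathbf m$. Any two fixed distinct multi-indices eventually have disjoint windows.

Choose a finite set $\mathcal M\subset\{m:w_m\ne0\}$ such that $\Sigma=\sum_{m\in\mathcal M}|w_m|$ satisfies $\Sigma^{\ell-1}\ge2^{\ell-2}$.

**The case $p=\infty$.** For an array $y=(y_{\mathbf m'})$ indexed by $\mathbf m'=(m_2,\dots,m_\ell)\in\mathcal M^{\ell-1}$, let
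$$F(y)=\Big|\sum_{m_\ell}w_{m_\ell}\Big|\cdots\Big|\sum_{m_2}w_{m_2}|y_{\mathbf m'}|\Big|\cdots\Big|\Big|.$$
If $\ell=1$, this is just $|y|$. Choose $y^0$ with entries in $(0,1)$ so that no argument of an absolute value vanishes. This excludes only finitely many hyperplanes. Near $y^0$ we then have
$$F(y)=\sum_{\mathbf m'}\epsilon_{\mathbf m'}|w_{m_2}\cdots w_{m_\ell}|\,y_{\mathbf m'}$$
for certain signs $\epsilon_{\mathbf m'}$. Fix $0<t\le\frac1{10}$ so small that this formula holds within distance $2t$ of $y^0$ in each entry.

For $\mathbf m=(m_1,\mathbf m')\in\{1,m_*\}\times\mathcal M^{\ell-1}$, define $x$ on the window of $\mathbf m$ by
$$x=y^0_{\mathbf m'}\mathbf 1_{\{m_1=1\}}+\epsilon_{\mathbf m'}|w_{m_1}|^{-1}e^{m_1/2}\sin z_{\mathbf m}.$$
Set $x=0$ elsewhere. Then $\|x\|_\infty\le9$, and $x$ vanishes above level $5h/8+o(h)$.

Consider any sequence of vertices at level $h/4+\sum_{i\ge2}m_ik_i/8+(z+o(1))\varsigma\sqrt h$. By (F.1), the value of $\Psi_Jx$ there tends to
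$$y^0_{\mathbf m'}+\epsilon_{\mathbf m'}\big(\sin(z+t)-\sin(z+m_*t)\big)$$
if $\mathbf m'\in\mathcal M^{\ell-1}$, and to zero otherwise. The terms with $m_1>m_*$ have $m_1\ge5$. They contribute nothing in the limit, because those walks end above level $7h/8-o(h)$.

For $i\ge2$, a walk of $m_ik_i$ steps changes the level by $m_ik_i/8+o(\sqrt h)$ in probability. Apply bounded convergence one layer at a time, using $\sum|w_m|<\infty$. At level $h/4+(z+o(1))\varsigma\sqrt h$, we obtain
$$U[\mathbf j]x\to F(y^0)+\Sigma^{\ell-1}\big(\sin(z+t)-\sin(z+m_*t)\big).$$
At a root $o$, the filter $\Phi$ averages this over $z\sim\mathrm N(2t,2)$. Hence
$$S[\mathbf j]x(o)\to F(y^0)+e^{-1}\Sigma^{\ell-1}\big(\sin3t-\sin((2+m_*)t)\big).$$
The limits for $G$ and $\widetilde G$ differ by at least $c2^\ell t$, as required.

**The case $p=1$.** Let $x$ be the indicator of $o$. Since $P$ is symmetric, $\mu_k=P^kx$ is the law of the walk from $o$ at time $k$. Put $w_{\mathbf m}=w_{m_1}\cdots w_{m_\ell}$. Induction on the layers gives, in $\ell^1$,
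$$U[\mathbf j]x=\sum_{\mathbf m:\,m_1=1}|w_{\mathbf m}|\mu_{\tau(\mathbf m)-2h}+\zeta+o(1),\qquad|\zeta|\le\sum_{\mathbf m:\,m_1>1}|w_{\mathbf m}|\mu_{\tau(\mathbf m)-2h}.$$
Indeed, at each layer, every measure with $m_1=1$ is asymptotically singular to each of the others, by (F.1) and the law of large numbers. The coefficients are summable, so the modulus acts on these terms separately, up to $o(1)$.

Apply $\Phi$, and sum over the half-windows $\{0\le z_{\mathbf m}\le R\}$ with $\mathbf m\in\{1\}\times\mathcal M^{\ell-1}$. The result tends to $\Sigma^{\ell-1}\,\mathbb P(\mathrm N(3t,3)\ge0)$. Again the limits for $G$ and $\widetilde G$ differ by at least $c2^\ell t$.

Finally, if $r\ge\log n$, the $\ell^p$ norm is within a factor $n^{1/r}\le e$ of either the $\ell^\infty$ norm or the $\ell^1$ norm. This proves (a).

*The proof of (b).* Take two copies of the complete graph on $m$ vertices, with edge weights $a/m$. Join corresponding vertices by edges of weight $1-a+a/m$, so that all degrees equal one. Let $G$ have $a=\frac12$. Let $\widetilde G$ have a fixed $\widetilde a\ne\frac12$, so close to $\frac12$ that $\rho\le\varepsilon$ for all $m$.

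On signals that agree on the two copies, $K=\lambda I+(1-\lambda)\Pi$. Here $\lambda=1-a/2$ and $\Pi$ is the averaging projection. Let $x=y_0$ be the normalized indicator of one matched pair, and put $y_\ell=|y_{\ell-1}-\Pi y_{\ell-1}|$. These vectors do not depend on $a$, and
$$S[\mathbf j]x=\prod_{i=1}^\ell\sqrt{\psi_{j_i}(\lambda)}\ \Phi y_\ell .$$
By the Cauchy–Schwarz inequality,
$$\sum_{j=0}^J\sqrt{\psi_j(\lambda)\psi_j(\widetilde\lambda)}\le\sqrt{(1-\lambda)(1-\widetilde\lambda)}+\sqrt{\lambda\widetilde\lambda}=:\vartheta<1 .$$
Hence
$$|\langle Sx,\widetilde Sx\rangle|\le\sum_{\ell\ge0}\vartheta^\ell\|\Phi y_\ell\|_2\|\widetilde\Phi y_\ell\|_2.$$
We have $\|y_\ell\|_2\le1$ and $\|y_\ell\|_1\le2^{\ell+1}$, so $\|\Phi y_\ell\|_2\le\lambda^{2^{J-1}}+2^{\ell+1}/\sqrt n$. By dominated convergence, $\langle Sx,\widetilde Sx\rangle\to0$ as $m,J\to\infty$.

For $\beta=1$ and $\alpha=0$, the energy conservation theorem of [16, Section 3.2] states that $\|Sx\|_{2,2}=\|\widetilde Sx\|_{2,2}=\|x\|_2=1$. Therefore $\|Sx-\widetilde Sx\|_{2,2}\to\sqrt2$. ∎
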